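\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nested}{\textbf{NestedParities}}
\newcommand{\clus}{\textbf{Clusterability}}
\newcommand{\detect}{\textbf{ClusterDetection}}

\title{Testing Graph Clusterability: Nearly Linear Lower Bounds\\ for Every Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to tell an $N$-vertex graph that splits into $k$ clusters of conductance $\varphi$ from one that is far from splitting into clusters of conductance $\varphi'$. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres (FOCS'18) showed that $N^{1/2+\delta}$ queries suffice once the gap $\varphi/\varphi'$ is a large enough constant. Their constant grows with $k$, and the known lower bounds, whose exponents tend to $1/2$ as the gap widens, do not explain why.

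We show that no gap independent of $k$ brings the exponent close to $1/2$. For every $\delta>0$ there are a degree bound and a conductance $\varphi$ for which $N^{1-\delta}$ queries are necessary even when $\varphi'=\Theta(1/\sqrt{\log k})$. We also prove a lower bound of $N^{3/4-\delta}$ when $\varphi'=\Theta(1/\log k)$. For the version of the problem in which the rejected graphs have no large cluster, this identifies $\Theta(\log k)$ as the gap at which about $\sqrt N$ queries become sufficient.

Our main tool is a nested parity problem in which the birthday bound compounds, giving the tight exponents $3/4, 7/8, 15/16,\ldots$. As a second application, we exhibit a fixed constraint satisfaction problem of bounded width whose testing exponent tends to $1$ as the proximity parameter tends to $0$.
\end{abstract}

\section{Introduction}

A standard way to say that a graph has $k$ communities is to ask for a partition into $k$ sets, each of which induces an expander \cite{KVV04,OGT14}. For a very large graph, one would like to decide whether such a partition exists after seeing only a small part of the input. Testers for this task work with a gap. They accept graphs whose clusters have conductance $\varphi$, and reject graphs that are far from having clusters of a smaller conductance $\varphi'$. This paper is about how the number of queries depends on that gap.

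For $k=1$ the task is expansion testing. It needs $\Omega(\sqrt N)$ queries on $N$-vertex graphs \cite{GR02}, and $N^{1/2+O(\varphi'/\varphi^2)}$ queries suffice \cite{KS11,NS10}. Czumaj, Peng and Sohler \cite{CPS15} handled larger $k$ with a gap logarithmic in $N$. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres \cite{CKKMP18} then removed the dependence on $N$. For a fixed proximity parameter, they obtain $N^{1/2+\delta}$ queries when $\varphi^2/\varphi'$ is a large multiple of $k^2$. A large multiple of $\log k$ is enough if the rejected graphs are far from having $2k$ clusters. They also proved a lower bound of $N^{1/2+\Omega(\varphi')}$ for constant $\varphi$.

These results suggest that the exponent is $1/2+\Theta(\varphi')$ for constant $\varphi$, whatever the value of $k$. Indeed, the exponent of the spectral algorithm of \cite{CKKMP18} does not depend on $k$. The dependence enters only through a combinatorial reduction, and one might hope to avoid it with a better tester. Is there a constant gap that works for every $k$?

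We show that there is not, and that the problem can require nearly linear time however wide the constant gap is. The method also settles a second question of the same kind. All constraint satisfaction problems (CSPs) of bounded width were recently shown to be testable with a query exponent below $1$ \cite{Yos26}. We show that this exponent cannot be bounded away from $1$, even for a single template.

\subsection{Problem Statement}

\begin{definition}
Let $\vol(S)$ be the sum of the degrees in $G$ of the vertices of $S$. A set $C$ has \emph{internal conductance} at least $\varphi$ if every $S\subseteq C$ with $\vol(S)\le\vol(C)/2$ has at least $\varphi\cdot\vol(S)$ edges to $C\setminus S$. The graph is \emph{$(k,\varphi)$-clusterable} if its vertices can be partitioned into at most $k$ such sets.
\end{definition}

\begin{definition}
In both of the following problems, the YES instances are the $(k,\varphi)$-clusterable graphs.
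\begin{enumerate}
\item In \clus$(k,\varphi,k',\varphi',\varepsilon)$, the NO instances are the graphs that cannot be made $(k',\varphi')$-clusterable by $\varepsilon|E|$ edge insertions and deletions.
\item In \detect$(k,\varphi,k',\varphi')$, the NO instances are the graphs in which no set of at least $N/(8k')$ vertices has internal conductance at least $\varphi'$.
\end{enumerate}
\end{definition}

The first problem is the one posed in \cite{CKKMP18}. The second is a version without edge modifications. In both, increasing $k'$ makes the problem easier.

\medskip\noindent\textbf{Queries.} An algorithm may sample random vertices, ask for degrees, and ask for the $i$-th neighbor of a vertex. It must be correct with probability at least $2/3$.

A \emph{CSP template} is a finite set of relations on a finite domain. It has \emph{bounded width} if its unsatisfiable instances are recognized by a Datalog program \cite{FV98}. An instance has degree $\Delta$ if every variable occurs in at most $\Delta$ constraints, and a query returns the $i$-th constraint of a given variable. An $\varepsilon$-tester distinguishes satisfiable instances on $N$ variables from those in which every assignment violates more than $\varepsilon\Delta N$ constraints.

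\subsection{Lower Bound Results}

\begin{theorem}\label{thm:linear}
For every $\delta>0$ there are constants $\Delta$, $\varphi>0$ and $C$ with the following property. Let $k'\ge k\ge2$ and $C/\sqrt{\log k}\le\varphi'\le\varphi$. Then every algorithm for \clus$(k,\varphi,k',\varphi',\varphi'/8)$ or for \detect$(k,\varphi,k',\varphi')$ on $\Delta$-regular graphs makes at least $N^{1-\delta}$ queries, for infinitely many $N$.
\end{theorem}

Here $\varphi$ is fixed first, and $\varphi'$ may be any positive constant once $k$ is large. For an even wider gap we obtain a smaller exponent.

\begin{theorem}\label{thm:log}
The statement of Theorem~\ref{thm:linear} also holds with $C/\log k$ in place of $C/\sqrt{\log k}$ and $N^{3/4-\delta}$ in place of $N^{1-\delta}$.
\end{theorem}

\begin{theorem}\label{thm:csp}
There is a template $\Gamma$ of bounded width on three elements with the following property. For every $\delta>0$ there is an $\varepsilon>0$ such that every $\varepsilon$-tester for instances of $\Gamma$ of degree $3$ makes at least $N^{1-\delta}$ queries, for infinitely many $N$.
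\end{theorem}

The proofs rest on a query problem that we now define. Let $V=[n]$, and let $\pi=(\pi_1,\ldots,\pi_d)$ be independent uniform permutations of $V$. The elements of $E_0=V\times[d]$ are called \emph{slots}. The \emph{base graph} $G_0$ has an edge from $u$ to $\pi_i(u)$ for each slot $(u,i)$, and we identify slots with edges.

\begin{definition}\label{def:nested}
Fix integers $d=d_0>\cdots>d_R$ and finite groups $A_0,\ldots,A_R$. A \emph{scheme} is a distribution, independent of $\pi$, over \emph{hidden data}. The hidden data consist of sets $E_0\supseteq E_1\supseteq\cdots\supseteq E_R$ and maps $z_j:E_j\to A_j$. We require that for all $j<R$ and $F\subseteq E_0$,
\begin{equation}\label{eq:spread}
\Pr[F\subseteq E_{j+1}\mid E_0,\ldots,E_j,\ z_0,\ldots,z_{j-1}]\le(d_{j+1}/d_j)^{|F|}.
\end{equation}
In the \nested\ problem, each edge $e$ from $u$ to $v$ carries labels $y_j(e)\in A_j$ for $0\le j\le R$.
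\begin{description}
\item[NO case:] Independent uniform maps $x_j:V\to A_j$ are drawn. If $e\in E_j$, then $y_j(e)=x_j(u)z_j(e)x_j(v)^{-1}$. All other labels are independent and uniform.
\item[YES case:] The same, except that all the labels $y_R(e)$ are independent and uniform.
\end{description}
A query names a vertex $u$, an index $i$ and a sign. It returns $\pi_i^{\pm1}(u)$ and the labels of the corresponding edge. The task is to decide which of the two equally likely cases holds.
\end{definition}

\begin{theorem}\label{thm:nested}
For all $R\ge1$ and $0<\delta<1/4$ there are integers $\alpha$ and $q_0$ with the following property. Let $q\ge q_0$ and $d_j=q^{\alpha^{R-j}}$. Then, for any groups and any scheme, an algorithm for \nested\ that makes at most $n^{1-2^{-(R+1)}-\delta}$ queries is correct with probability at most $1/2+o(1)$.
\end{theorem}

\subsection{Algorithmic Results}

Two short arguments show that the gap in Theorem~\ref{thm:log} and the exponent in Theorem~\ref{thm:nested} cannot be improved. The first is a direct consequence of the algorithm of \cite{CKKMP18}.

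\begin{proposition}\label{prop:detect}
There is an absolute constant $c>0$ such that, for $k\ge2$ and $\varphi'\le c\varphi^2/\log k$, the problem \detect$(k,\varphi,k,\varphi')$ on $\Delta$-regular graphs can be solved with $\poly(k,\Delta,1/\varphi,\log N)\cdot N^{1/2+O(\varphi'\log k/\varphi^2)}$ queries.
\end{proposition}

Thus, for the constants $\Delta$ and $\varphi$ of Theorem~\ref{thm:log}, the exponent of \detect\ is at most $1/2+o(1)$ when $\varphi'\log k\to0$, and is at least $3/4-\delta$ when $\varphi'\log k$ is a large constant.

\begin{proposition}\label{prop:nested}
In the setting of Theorem~\ref{thm:nested}, let $q$ be a large multiple of $R+1$. Then there are groups and a scheme for which $\tilde O(n^{1-2^{-(R+1)}})$ queries suffice.
\end{proposition}

Several questions remain. We do not determine the exact exponent for gaps between $\sqrt{\log k}$ and $\log k$, and the matching upper bound is proved only for \detect. The conductance $\varphi$ in our lower bounds depends on $\delta$. Our results say nothing about the quadratic dependence on $\varphi$ in the known testers.

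\subsection{Our techniques}

\paragraph{Hiding the clusters.}
Our hard graphs are lifts of the base graph. In a YES instance the clusters are held together by the edges of $E_R$, which are a small minority. In a NO instance the same edges form a far larger number of separate components. The remaining edges are decoys, and crossing one erases the difference between the two cases.

The decoys are plentiful, so they could themselves hold clusters together in the NO case. To prevent this, we place the clusters at the vertices of a hypercube and let each decoy make a short move in the cube. An expander must then stay almost entirely inside a small Hamming ball. We arrange that decoys are useless inside such a ball. In Theorem~\ref{thm:linear} this is because few of them lie on cycles there. In Theorem~\ref{thm:log} it is because each ball has its own conserved quantity.

\paragraph{Compounding the birthday bound.}
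Labels carry information only on cycles. With $Q$ queries an algorithm closes about $c=Q^2/n$ cycles, and so it can recognize about $c$ edges that are not decoys. Those edges in turn contain about $c^2/n$ cycles, which is less than one when $Q\ll n^{3/4}$. Each further layer of decoys applies the map $c\mapsto c^2/n$ again.

To prove this for adaptive algorithms, we treat the labels that close cycles as advice. For a fixed advice string, the explored forest does not depend on which of its edges are decoys. A moment bound shows that it then contains few large decoy-free pieces. The failure probability is small enough for a union bound over all advice strings.

\subsection{Related Work}

The closest earlier work is the \textbf{NoisyParities} lower bound of \cite{CKKMP18}. We take from it the use of hidden parities on a random regular graph, the observation that labels on a forest are uniform, and the passage to a lift. That proof shows by Fourier analysis that the cycles found by the algorithm reveal almost nothing. In our problem the algorithm does learn from the cycles of the outer layers, and we bound what it can do with that knowledge.

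Peng and Shen \cite{PS26} extended \textbf{NoisyParities} to vector-valued labels. They consider graphs with an induced $\varphi$-expander on a given fraction of the vertices. They show that $N^{1/2+\Omega(\mu)}$ queries are needed to distinguish these from graphs with no induced $\mu\varphi^2$-expander of $\kappa$ times that size, and they ask whether $\tilde O(N^{1/2+O_{\kappa,\varphi}(\mu)})$ queries suffice. Our instances are instances of their problem with fraction $1/k$. Hence such a bound cannot hold in general unless the constant in the exponent also depends on the fraction.

Cube-like graphs were used as obstructions to expanding subgraphs by Moshkovitz and Shapira \cite{MS15}. For CSPs, bipartiteness has testing exponent $1/2$ \cite{GR99,GR02}, and templates of unbounded width need $\Omega(N)$ queries \cite{Fei25}. Yoshida \cite{Yos26} gave testers for all templates of bounded width, with a saving in the exponent that depends on the template, the degree and $\varepsilon$. Theorem~\ref{thm:csp} shows that the dependence on $\varepsilon$ is necessary.

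\section{Preliminaries}

All degrees, groups and conductance parameters are constants, and $n\to\infty$. We write ``whp'' for ``with probability $1-o(1)$''. Let $G_j$ be the graph $(V,E_j)$. Let $\Ball(c,r)$ be the Hamming ball in $\F^D$ with center $c$ and radius $r$.

Our graphs may have loops and parallel edges. This can be avoided by conditioning on $G_0$ being simple. That event has probability bounded below, all our failure probabilities are $o(1)$, and our couplings use the same $\pi$ in both cases.

\subsection{Lifts}

Let $A=\F^m$. The \emph{lift} of a graph on $V$ by labels $y(e)\in A$ has vertex set $V\times A$. For each edge $e$ from $u$ to $v$ and each $a\in A$, it has an edge between $(u,a)$ and $(v,a+y(e))$. We say that this edge lies \emph{over} $e$. A lift of $G_0$ is $2d$-regular, and a query to it can be answered with at most one query to $G_0$.

Suppose that $y(e)=x(u)+z(e)+x(v)$. Renaming $(v,a)$ as $(v,a+x(v))$ replaces the label $y(e)$ by $z(e)$. We call the new names \emph{hidden coordinates}.

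The next lemma is a variant of the expansion lemma of \cite{CKKMP18}.

\begin{lemma}\label{lem:expand}
Let $E'$ be a set of slots, independent of $\pi$, that contains at least $32$ slots of every vertex. Give its edges independent uniform labels in $\F^m$, where $m\ge1$. Then whp every set $U$ containing at most half of the vertices of the lift of $(V,E')$ has at least $|U|/(2d^3)$ boundary edges.
\end{lemma}

\begin{proof}
Keep exactly $32$ slots per vertex. Let $S\subseteq V$ have size $s\le n/2$. Any $31s$ given slots of $S$ all lead into $S$ with probability at most $(s/n)^{31s}$. So the probability that some such $S$ has fewer than $|S|$ boundary edges is at most $\sum_{s\le n/2}(32e^2(s/n)^{30})^s=o(1)$.

Suppose first that $m=1$ and $|U|\le n$. Let $X$ and $Y$ be the sets of vertices with two copies and with one copy in $U$. Every boundary edge of $X$ or of $Y$ has a lift in the boundary of $U$. If $|Y|\le(1-8/d)n$, this gives at least $\max(|X|,8|Y|/d)\ge2|U|/d$ boundary edges. Otherwise at least $16n$ edges lie inside $Y$, and each is cut by $U$ independently with probability $1/2$. At least $4n$ are cut except with probability $e^{-2n}$, and there are at most $4^n$ sets $U$. So the edge expansion is at least $2/d$ whp. By Cheeger's inequality, the second eigenvalue of the combinatorial Laplacian is at least $(2/d)^2/(4d)=d^{-3}$.

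For general $m$, the Laplacian has one block for each character of $\F^m$. The trivial block together with any other block is the Laplacian of a uniformly random lift with $m=1$. Hence the second eigenvalue is again at least $d^{-3}$ whp, and the edge expansion is at least half of that.
\end{proof}

Throughout the paper we take $\Delta=2d$ and $\varphi=1/(4d^4)$. In a $\Delta$-regular graph, a set spanned by a lift as in Lemma~\ref{lem:expand} has internal conductance at least $\varphi$.

\subsection{Hamming Balls}

\begin{lemma}\label{lem:confine}
Let $0<p<1$ and $r\le p^2D$. A walk in $\F^D$ that flips an independent uniform coordinate at each step stays in $\Ball(0,r)$ for $t$ steps with probability at most $p^{-r}(2p)^t$, from any starting point.
\end{lemma}

\begin{proof}
From a point $a$ of the ball, a step lowers the Hamming weight $|a|$ with probability at most $p^2$. It therefore multiplies $p^{|a|}$ by at most $p^2\cdot p^{-1}+p=2p$ in expectation. Finally, $p^r\le p^{|a|}\le1$ in the ball.
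\end{proof}

\begin{lemma}\label{lem:localize}
Let $J$ be a graph with $M$ edges, mapped to $\F^D$ so that adjacent vertices are at distance at most $w$. Let $r\ge4$. One can delete at most $16Mw/r$ edges so that any component with more than $3/4$ of the vertices is mapped into a ball of radius $r$.
\end{lemma}

\begin{proof}
Suppose that some ball of radius $r/2$ receives at least $1/4$ of the vertices. Enlarge its radius to a uniform value in $[r/2,r]$ and delete the edges that leave it. At most $2Mw/r$ edges are deleted in expectation, and the conclusion holds.

Otherwise, select each coordinate independently with probability $4/r$, and delete the edges whose ends differ in a selected coordinate. More than $16Mw/r$ edges are deleted with probability at most $1/4$. Two random vertices agree on all selected coordinates with probability at most $1/4+e^{-2}<0.39$. So a component with more than $3/4$ of the vertices survives with probability less than $0.39\cdot16/9<0.7$. Some outcome avoids both events.
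\end{proof}

\subsection{Breakable Graphs}

Given a set $S$, call a component of a subgraph of $G[S]$ \emph{heavy} if it has more than $3|S|/4$ vertices. We say that $G$ is \emph{$(\eta,s)$-breakable} if, for every $S$ with $|S|\ge s$, one can delete at most $\eta\cdot\vol(S)$ edges of $G[S]$ and leave no heavy component.

\begin{lemma}\label{lem:break}
Let $0<\varphi'\le1$. A $\Delta$-regular graph that is $(\varphi'/16,N/(8k'))$-breakable is a NO instance of both \detect$(k,\varphi,k',\varphi')$ and \clus$(k,\varphi,k',\varphi',\varphi'/8)$.
\end{lemma}

\begin{proof}
Let $|S|\ge N/(8k')$. By grouping components, we can split $S$ into two parts of size at least $|S|/4$ with at most $\varphi'\Delta|S|/16$ edges between them. This proves the first claim.

Now suppose that $t$ modifications make the graph $(k',\varphi')$-clusterable, and let $S$ be a cluster of size at least $N/(8k')$. Let $i_S$ be the number of edges inserted inside $S$, and let $r_S$ be the number of ends of deleted edges in $S$. The split above gives
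\[\varphi'\Delta|S|/16+i_S\ge\varphi'(\Delta|S|/4-r_S),\]
so $i_S+r_S\ge3\varphi'\Delta|S|/16$. Such clusters cover at least $7N/8$ vertices. Summing over them gives $2t\ge21\varphi'\Delta N/128$, and hence $t>\varphi'|E|/8$.
\end{proof}

\section{Reductions to Clusterability and to Constraint Satisfaction}

In this section we derive Theorems~\ref{thm:linear} and~\ref{thm:csp} from Theorem~\ref{thm:nested}, which is proved in Section~\ref{sec:lb}. Given $\delta\in(0,1)$, choose $R$ with $2^{-(R+1)}\le\delta/2$. Choose the degrees by Theorem~\ref{thm:nested}, applied with $\delta/4$. Then \nested\ needs at least $n^{1-3\delta/4}$ queries. Both reductions produce instances of size $N=\Theta(n)$ and answer each query with $O(1)$ queries, so it remains to prove that they are correct.

\subsection{Reduction to Clusterability}

Set
\[w=\left\lfloor\sqrt{\log_2k/(32R)}\right\rfloor,\qquad r=w^2,\qquad D=32r.\]
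Then $2^{RD}\le k$. By taking $C$ large we may assume that $w\ge2$. Let $A_j=\F^D$ for $j<R$, and let $A_R=\F^m$ with $2^m\ge16k'w$.

The scheme is as follows. Each vertex puts a uniformly random $d_{j+1}$ of its $d_j$ slots in $E_j$ into $E_{j+1}$. For $j<R$ we let $z_j=0$ on $E_{j+1}$. On each edge of $E_j\setminus E_{j+1}$ we let $z_j$ be a sum of $w$ independent uniform unit vectors. Finally, $z_R=0$. Condition~\eqref{eq:spread} holds.

The reduction outputs the lift $G$ of $G_0$ by $(y_0,\ldots,y_R)$. We denote its vertices by $(v,a_0,\ldots,a_R)$ in hidden coordinates.

\begin{lemma}\label{lem:yes}
In the YES case, $G$ is $(k,\varphi)$-clusterable whp.
\end{lemma}

\begin{proof}
Partition the vertices according to $(a_0,\ldots,a_{R-1})$. There are $2^{RD}\le k$ parts. The edges over $E_R$ stay inside the parts, and in each part they form the lift of $G_R$ by the uniform labels $y_R$. Apply Lemma~\ref{lem:expand}.
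\end{proof}

For the NO case, call the edges of $E_j\setminus E_{j+1}$ and the edges over them \emph{$j$-decoys}. The next proof uses the stationary non-backtracking walk, as in \cite{AHL02}.

\begin{lemma}\label{lem:core}
Let $\beta=\log_2(4d)/w$. Whp the following holds for all $j<R$. Let $T$ be a subgraph of $G$ of minimum degree at least $2$. Suppose that its edges lie over $E_j$ and that its coordinates $a_j$ lie in a ball of radius $r$. Then $T$ has at most $\beta|E(T)|+o(n)$ $j$-decoys, uniformly in $T$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\ln\ln n\rceil$. Call a non-backtracking walk of length $\ell$ in $G_j$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item it repeats a vertex;
\item it is a path with at least $\beta\ell$ $j$-decoys, and it has a lift along which $a_j$ stays in a ball of radius $r$.
\end{enumerate}
A non-backtracking walk in $G_0$ is given by a starting vertex and a reduced word in the $\pi_i^{\pm1}$. There are at most $n(2d)^\ell$ choices, and each repeats a vertex with probability $O(\ell^2/n)$.

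For the second type, condition on $\pi$ and on the sets $E_i$. The $j$-decoys of the path contribute at least $w\beta\ell$ independent flips. After a translation, these flips keep one of $2^D$ starting points inside $\Ball(0,2r)$. By Lemma~\ref{lem:confine} with $p=1/4$, this has probability at most $2^D4^{2r}2^{-w\beta\ell}=O((4d)^{-\ell})$. So the expected number of bad walks is $o(n)$, and whp they have $o(n)$ lifts in total.

Now run a non-backtracking random walk of length $\ell$ in $T$ from a uniform directed edge. Each of its steps is a uniform edge of $T$. Any particular walk has probability at most $1/|E(T)|$. Unless the walk is a lift of a bad walk, at most a $\beta$ fraction of its steps are $j$-decoys. So the fraction of $j$-decoys in $T$ is at most $\beta+o(n)/|E(T)|$.
\end{proof}

\begin{lemma}\label{lem:no}
In the NO case, $G$ is $(C'/w,N/(8k'))$-breakable whp, where $C'=R(16+\log_2(4d))+1$.
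\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:core}, and let $|S|\ge N/(8k')\ge2wn$. The graph $G[S]$ has at most $d|S|$ edges. Recall that the \emph{$2$-core} of a graph is its largest subgraph of minimum degree at least $2$. A connected graph is either a tree, or a connected $2$-core with trees attached.

We delete edges in stages $j=0,\ldots,R-1$, and stop as soon as there is no heavy component. Before stage $j$, all edges in the $2$-core of the heavy component will lie over $E_j$. This is trivial for $j=0$. If the $2$-core is empty, we skip the stage.

In stage $j$, map each vertex of the heavy component to the coordinate $a_j$ of the nearest vertex of the $2$-core. Adjacent vertices are mapped within distance $w$ of each other. Apply Lemma~\ref{lem:localize}, which deletes at most $16d|S|/w$ edges. The $2$-core $T$ of the new heavy component is contained in the old one, so it satisfies the hypotheses of Lemma~\ref{lem:core}. Delete its $j$-decoys, of which there are at most $\beta d|S|+o(n)$. The invariant now holds for $j+1$.

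After the last stage, the $2$-core of the heavy component lies over $E_R$. In the NO case such edges change none of $a_0,\ldots,a_R$. Since the $2$-core is connected, it has at most $n$ vertices. Delete its edges, of which there are at most $dn$. A heavy component is now a tree, and we destroy it by deleting the at most $2d$ edges at a centroid. As $dn+o(n)\le d|S|/w$, the total number of deletions is at most $C'd|S|/w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The constants $R$, $d$ and $C'$ depend only on $\delta$. If $C$ is large enough, then $\varphi'\ge C/\sqrt{\log k}$ implies $C'/w\le\varphi'/16$. By Lemmas~\ref{lem:yes}, \ref{lem:no} and~\ref{lem:break}, an algorithm for either problem then solves \nested\ with probability at least $2/3-o(1)$.
\end{proof}

\subsection{Reduction to a CSP of Bounded Width}\label{sec:csp}

\paragraph{The template.}
The domain of $\Gamma$ is $\{0,1,\top\}$. We put $\top+b=\top$ for $b\in\F$. The relations are equality, the two unary relations $X=\top$ and $X\ne\top$, and
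\[(X=Y=Z=\top)\Rightarrow(W=\top),\qquad\qquad(W=\top)\Rightarrow(X=Y+b)\quad\text{for }b\in\F.\]

\begin{lemma}
The template $\Gamma$ has bounded width.
\end{lemma}

\begin{proof}
Consider the Datalog program that derives facts of the forms $X=\top$ and $X=Y+b$. It starts from the equality constraints and the constraints $X=\top$, and applies the implications of the instance. It closes the binary facts under symmetry and composition, and propagates $\top$ along them. It derives $X=\top$ from $X=X+1$. It rejects if it derives $X=\top$ for a variable constrained by $X\ne\top$.

All these rules are sound. If the program does not reject, assign $\top$ exactly where it was derived. The binary facts on the other variables have no cycle of odd sum, so they have a Boolean solution. The resulting assignment satisfies every constraint.
\end{proof}

\paragraph{The scheme.}
Let $q\ge32(R+1)$ be a multiple of $R+1$. Divide $[d]$ into $R+1$ equal classes, which give each slot a publicly known \emph{type} in $\{0,\ldots,R\}$. The set $E_j$ contains $d_j/(R+1)$ slots of each type $i\ge j$ at every vertex, and no other slots. We choose $E_{j+1}$ uniformly among the subsets of $E_j$ of this form, so \eqref{eq:spread} holds. The edges of type $j$ in $E_j$ form the \emph{check graph} $C_j$.

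For $j<R$, let $A_j$ be the group of the eight permutations $(g,b)\mapsto(g+s,b+b_g)$ of $\F^2$, composed from left to right. We write its elements as $(s;b_0,b_1)$. Let
\[z_j(e)=\begin{cases}(0;b(e),0)&\text{if $e\in C_j$, where $b(e)$ is an independent uniform bit,}\\ (0;0,0)&\text{if }e\in E_{j+1},\\ (1;0,0)&\text{for all other }e\in E_j.\end{cases}\]
Let $A_R=\F$ and $z_R=0$.

\paragraph{The instance.}
There are variables $X_j(v,g)$ for $j<R$, $v\in V$ and $g\in\F$. There are variables $X_R(v)$, constrained to differ from $\top$. There are also \emph{flags} $W_j(e)$ for all $j\le R$ and all slots $e$, and each $W_0(e)$ is constrained to equal $\top$.

Let $e$ go from $u$ to $v$, let $j<R$, and write $y_j(e)=(s;b_0,b_1)$. For both values of $g$ we add the constraint
\begin{align*}
W_j(e)=\top\ &\Rightarrow\ X_j(u,g)=X_j(v,g+s)+b_g&&\text{if $e$ has type $j$,}\\
W_j(e)=X_j(u,g)=X_j(v,g+s)=\top\ &\Rightarrow\ W_{j+1}(e)=\top&&\text{if $e$ has type greater than $j$.}
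\end{align*}
If $e$ has type $R$, we also add $W_R(e)=\top\Rightarrow X_R(u)=X_R(v)+y_R(e)$.

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
We first pass to hidden coordinates. View $X_j(v,\cdot)$ as the function $(g,b)\mapsto X_j(v,g)+b$ on $\F^2$. The constraints of an edge $e$ compare $X_j(u,\cdot)$ at a point with $X_j(v,\cdot)$ at the image of that point under $y_j(e)$. Moving the argument at each $v$ by $x_j(v)$ only renames variables and negates some Boolean values. So we may assume that $y_j=z_j$ on $E_j$ for $j<R$, and also for $j=R$ in the NO case.

In the NO case of \nested, the instance is satisfiable. Set $X_j(v,0)=\top$ and $X_j(v,1)=X_R(v)=0$. Set $W_j(e)=\top$ if $e\in E_j$, and $W_j(e)=0$ otherwise.

In the YES case, consider an assignment that violates $t$ constraints. Let $f_j$ be the number of $e\in E_j$ with $W_j(e)\ne\top$, so that $f_0\le t$. Let
\[U_j=\{(v,b)\in V\times\F:X_j(v,0)=b\},\]
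where $X_R(v,0)$ means $X_R(v)$. Then $|U_j|\le n$. Regard $U_j$ as a set of vertices in the lift of $C_j$ by the uniform labels $b(e)$, or by $y_R(e)$ if $j=R$. Every boundary edge of $U_j$ lies over an edge that is counted in $f_j$ or has a violated constraint. By Lemma~\ref{lem:expand}, whp every assignment therefore satisfies
\[|U_j|\le4d^3(f_j+t).\]
The second family of constraints, with $g=0$, gives $f_{j+1}\le f_j+2d|U_j|+t$. By induction, $|U_R|=O(t)$. But the constraints $X_R(v)\ne\top$ give $|U_R|\ge n-t$. Hence $t=\Omega(n)$.

It remains to reduce the degree. Each variable has $O(d)$ occurrences. Replace it by one copy per occurrence, and join the copies by a path of equality constraints. The degree becomes $3$, and satisfiability is preserved. An assignment violating $t$ constraints of the new instance yields one violating $O(t)$ constraints of the old instance, by reading each variable from its first copy. So an $\varepsilon$-tester solves \nested\ when $\varepsilon=\varepsilon(\delta)$ is small enough.
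\end{proof}

\section{Query Lower Bound for the \nested\ Problem}\label{sec:lb}

Fix an algorithm that makes $Q\le n/2$ queries. By averaging we may assume that it is deterministic, and we may also assume that it never asks for a known edge. An edge is \emph{explored} once a query has returned it. The \emph{cycle rank} of a graph is the number of its edges outside a spanning forest. Let $c_j$ be the cycle rank of the explored part of $G_j$ at the end of the run. Our goal is to show that $c_R=0$ whp.

\begin{fact}\label{fact:answer}
Given the hidden data and the answers so far, the next query returns any particular vertex with probability at most $2/n$. In particular, $\mathbb E[c_0]\le4Q^2/n$.
\end{fact}

To see this, condition also on the maps $x_j$ and on the uniform labels attached to the slots. The answers then reveal nothing about $\pi$ beyond the queried entries, and the next entry is uniform among at least $n-Q$ values.

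\subsection{Labels as Advice}

Call a newly explored edge \emph{$j$-critical} if it belongs to $E_j$ and, in the previously explored part of $G_j$, its ends lie either in the same component or in two components that both contain cycles. There are $c_j$ edges of the first kind. Each edge of the second kind lowers the number of components with cycles, so at most $2c_j$ edges are $j$-critical. An $i$-critical edge is also $j$-critical for all $j\le i$.

\begin{lemma}\label{lem:free}
Condition on $\pi$, the hidden data, all the labels $y_0,\ldots,y_{j-1}$, and the answers so far. If the next explored edge $e$ is not $j$-critical, then $(y_j(e),\ldots,y_R(e))$ is uniform.
\end{lemma}

\begin{proof}
The families $y_j,\ldots,y_R$ remain independent under this conditioning, so consider one level $i\ge j$. The claim is immediate if $e\notin E_i$, or if $i=R$ in the YES case. Otherwise $e$ joins two distinct explored components of $G_i$, one of which is a tree $T$. Fix $x_i$ outside $T$. The values of $x_i$ on $T$ are then in bijection with the labelings of the edges of $T$ together with $e$, and they affect no other explored label. So $y_i(e)$ is uniform given the other explored labels.
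\end{proof}

\begin{lemma}\label{lem:advice}
Fix $j$ and $L$. The run can be generated together with a random variable $\Omega$ that has the following properties.
\begin{enumerate}
\item It includes $\pi$, $E_0,\ldots,E_j$ and $z_0,\ldots,z_{j-1}$, and it is conditionally independent of the hidden data given these.
\item It determines a list of $2^{O(L)}$ rooted forests in $G_j$. Whenever $c_j\le L$, one of them is a spanning forest of the explored part of $G_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ consist of the listed data, the labels $y_0,\ldots,y_{j-1}$, and an independent tape of uniform elements of $A_j\times\cdots\times A_R$. When an edge is explored, read its remaining labels from the tape if it is not $j$-critical. If it is $j$-critical, draw them from their conditional distribution. By Lemma~\ref{lem:free}, the run has the correct joint distribution with $\pi$ and the hidden data.

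Given $\Omega$, the run is determined by the sequence of labels of the $j$-critical edges. If $c_j\le L$, this sequence has length at most $2L$. For each sequence of at most that length, simulate the run, and choose a rooted spanning forest of the explored part of $G_j$ by a fixed rule.
\end{proof}

\subsection{Surviving Paths in a Fixed Forest}

\begin{lemma}\label{lem:forest}
Fix $0<\gamma<1/2$, $b>1$, $C_0\ge1$ and $\rho>0$ with $e\rho\le b^{\gamma-1}$. Let $F$ be a rooted forest on $V$ in which every vertex has at most $n^\gamma b^h$ descendants at distance $h$, for all $h$. Suppose that a random family of downward paths, closed under taking subpaths, is declared \emph{alive}. Suppose also that any $t$ edge-disjoint downward paths of total length $H$ are all alive with probability at most $C_0^t\rho^H$.

If $n$ is large, then for every integer $L\ge1$ the following holds with probability at least $1-n^{-L}$. From any set of at most $L$ vertices, alive paths lead down to at most $Ln^{5\gamma}$ vertices.
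\end{lemma}

\begin{proof}
Fix a set $W$ of at most $L$ vertices, and let $X$ be the number of vertices reached from it. Then $X^t$ counts the tuples $(u_1,\ldots,u_t)$ of reached vertices. Given such a tuple, let $P_i$ be the path that climbs from $u_i$ until it first meets $W\cup P_1\cup\cdots\cup P_{i-1}$. It may have length zero. These paths are alive and edge-disjoint, and they determine the tuple.

Fix the lengths $h_1,\ldots,h_t$ of the paths, with sum $H$. Given the earlier paths, the top of $P_i$ can be chosen in at most $L+H$ ways. Its bottom can then be chosen in at most
\[\min(n,n^\gamma b^{h_i})\le n^{2\gamma}(n^\gamma b^{h_i})^{1-2\gamma}\le n^{3\gamma}b^{(1-2\gamma)h_i}\]
ways. Also, $(L+H)^t\le(L+t)^t(1+H/t)^t\le(L+t)^te^H$. Summing over the lengths gives
\[\mathbb E[X^t]\le\Big((L+t)\,C_0\,n^{3\gamma}\sum_{h\ge0}(e\rho\,b^{1-2\gamma})^h\Big)^t\le\Big(\frac{(L+t)\,C_0\,n^{3\gamma}}{1-b^{-\gamma}}\Big)^t.\]
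Take $t=\lceil2L/\gamma\rceil$. For large $n$, Markov's inequality gives $\Pr[X>Ln^{5\gamma}]\le n^{-\gamma t}\le n^{-2L}$. There are at most $n^L$ nonempty sets $W$.
\end{proof}

The degrees in $G_j$ can be as large as $2d$, so the growth hypothesis of Lemma~\ref{lem:forest} needs a proof.

\begin{lemma}\label{lem:growth}
Suppose that $d_j\ge\max(1/\gamma,\ln(4d))$. Then whp, for all $h$, at most $n^\gamma(30d_j)^h$ paths of length $h$ in $G_j$ start at any one vertex.
\end{lemma}

\begin{proof}
Condition on $\pi$. By~\eqref{eq:spread}, any $T$ given edges all lie in $E_j$ with probability at most $(d_j/d)^T$. The first $h$ vertices of a path of length $h\ge1$ in $G_0$ meet at most $2dh$ edges. For $T=\lceil15d_jh+2\ln n\rceil$, the probability that at least $T$ of these lie in $E_j$ is at most $(2ed_jh/T)^T\le e^{-T}$.

There are at most $n(2d)^h$ paths of length $h$. By a union bound, whp the $G_j$-degrees of the first $h$ vertices sum to at most $30d_jh+4\ln n$, for every $h$ and every such path. By the inequality of arithmetic and geometric means, their product is at most $(30d_j)^hn^{1/d_j}$. Hence the simple random walk on $G_j$ follows any given path of length $h$ from its start with probability at least $n^{-\gamma}(30d_j)^{-h}$. These probabilities sum to at most $1$.
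\end{proof}

\subsection{From Small Pieces to Few Cycles}

We state the next lemma for partial lifts, which are needed in Section~\ref{sec:log}. Let $A$ be a set of constant size. Suppose that the hidden data assign to each slot $e$ a partial injection $f_e$ from $A$ to itself. The \emph{partial lift} $\hat G$ has vertex set $V\times A$. For each edge $e$ from $u$ to $v$, it joins $(u,a)$ to $(v,f_e(a))$ whenever $f_e(a)$ is defined. Its explored part consists of the edges over explored edges. The \emph{fiber} of $v$ is $\{v\}\times A$. Each $G_j$ is a partial lift with $|A|=1$.

A subgraph of $\hat G$ is \emph{$(L,K)$-scattered} if one can remove at most $L$ edges so that the remaining components, called \emph{pieces}, have two properties:
\begin{enumerate}
\item each piece meets each fiber at most once;
\item any $L$ or fewer pieces have at most $LK$ vertices in total.
\end{enumerate}

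\begin{lemma}\label{lem:cycles}
If the explored part of $\hat G$ at the end of the run is $(L,K)$-scattered whp, then its cycle rank is at most $(QK+L^2K^2)(\ln n)/n$ whp.
\end{lemma}

\begin{proof}
At any moment, call an explored component of $\hat G$ \emph{wild} if it has more than $K$ vertices or meets some fiber twice. Call its vertices wild too. The set of wild vertices only grows.

Suppose that the final graph is scattered. A piece of size at most $K$ that touches no removed edge is a whole component, and it is not wild. There are at most $3L$ other pieces. So there are never more than $M=3LK$ wild vertices.

Suppose that a query at $u$ returns $v$ and creates a cycle. We claim that one of the following held just before the query:
\begin{enumerate}
\item[(a)] a component that is not wild meets the fibers of both $u$ and $v$;
\item[(b)] both fibers contain wild vertices.
\end{enumerate}
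This is clear if some component meets both fibers. Otherwise, the new edges form a bipartite multigraph between the components that meet the fiber of $u$ and those that meet the fiber of $v$. This multigraph contains a cycle, so each side has a component of degree at least $2$. The new edges form a matching, so such a component meets a fiber twice. Hence (b) holds.

Count only the queries made while there are at most $M$ wild vertices. For each of them, at most $|A|K$ answers satisfy (a). At most $2dM$ of them are made at a vertex whose fiber contains a wild vertex, and for each of those at most $M$ answers satisfy (b). One query raises the cycle rank by at most $|A|$. By Fact~\ref{fact:answer}, the expected total increase from the counted queries is $O((QK+M^2)/n)$. Whp all queries are counted, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
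Let $\gamma=\delta/20$ and $\alpha=\lceil2/\gamma\rceil$. For all large $q$ we have $q\ge\max(90,1/\gamma,\ln(4d))$. Then $d_j^\gamma\ge d_{j+1}^2\ge90d_{j+1}$ for $j<R$. Let $Q\le n^{1-2^{-(R+1)}-\delta}$. We show by induction that, in the YES case,
\begin{equation}\label{eq:induction}
c_j\le L_j:=n^{1-2^{j-R}-\delta}\quad\text{whp, for }0\le j\le R.
\end{equation}
For $j=0$ this follows from Fact~\ref{fact:answer}, since $Q^2/n\le n^{-\delta}L_0$.

Assume~\eqref{eq:induction} for some $j<R$. Note that $L_j\ge1$, and let $L=\lceil L_j\rceil$. Condition on the variable $\Omega$ of Lemma~\ref{lem:advice}. It determines $G_j$, which satisfies the conclusion of Lemma~\ref{lem:growth} whp. Declare a path alive if all its edges lie in $E_{j+1}$. By~\eqref{eq:spread}, Lemma~\ref{lem:forest} applies to each forest in the list, with $b=30d_j$, $\rho=d_{j+1}/d_j$ and $C_0=1$. Its conclusion holds for all the forests together, except with probability $2^{O(L)}n^{-L}=o(1)$.

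Hence whp the conclusion holds for a spanning forest $F$ of the explored part of $G_j$. From the explored part of $G_{j+1}$, remove the edges outside $F$. There are at most $c_j\le L$ of them. Each remaining piece is a subtree of $F$, and alive paths lead from its top vertex to all its vertices. So the explored part of $G_{j+1}$ is $(L,n^{5\gamma})$-scattered. By Lemma~\ref{lem:cycles}, whp
\[c_{j+1}\le(Qn^{5\gamma}+L^2n^{10\gamma})\frac{\ln n}{n}\le o(1)+4n^{-\delta/2}L_{j+1}\ln n.\]
Since $c_{j+1}$ is an integer, this proves~\eqref{eq:induction} for $j+1$.

As $L_R<1$, we have $c_R=0$ whp, and then no edge is $R$-critical. Now run the YES and NO cases with the same $\pi$, the same hidden data and the same labels $y_0,\ldots,y_{R-1}$. By Lemma~\ref{lem:free}, the labels $y_R$ can be coupled to agree until an $R$-critical edge appears. So whp the algorithm receives the same answers in both cases.
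\end{proof}

\section{Lower Bound for a Logarithmic Gap}\label{sec:log}

We now prove Theorem~\ref{thm:log}. In Theorem~\ref{thm:linear} each decoy flips $w$ coordinates, which forces the dimension of the cube to be of order $w^2$. Here there is one layer of decoys, and each flips a single coordinate. To compensate, we give every Hamming ball its own parity labels. These extra labels do not increase the number of clusters.

\subsection{The Construction}

We may assume that $\delta<1/4$. Let $\gamma=\delta/20$, choose $d$ with $(2d)^\gamma\ge192e$, and set $p=32/d$. Let
\[D=\lfloor\log_2k\rfloor,\qquad A=\F^D,\qquad r=\lfloor p^2D\rfloor.\]
By taking $C$ large we may assume that $r\ge4$ and $8/r\le\varphi'/16$. Choose $m$ with $2^m\ge16k'$.

Each vertex puts $32$ uniformly random slots into $E_1$. Let $z(e)=0$ on $E_1$, and let $z(e)$ be an independent uniform unit vector of $A$ elsewhere. For an edge $e$ from $u$ to $v$, let $y(e)=x(u)+z(e)+x(v)$, where $x:V\to A$ is uniform. Let $G'$ be the lift of $G_0$ by $y$. For $c\in A$, let $G'_c$ be the subgraph of $G'$ induced by the vertices whose hidden coordinate lies in $\Ball(c,r)$.

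For each $c\in A$, every edge $f$ of $G'$ receives a label $\zeta_c(f)\in\F^m$.
\begin{description}
\item[YES case:] All these labels are independent and uniform.
\item[NO case:] Independent uniform maps $\xi_c:V(G')\to\F^m$ are drawn. If $f$ is an edge of $G'_c$, then $\zeta_c(f)$ is the sum of the values of $\xi_c$ at its ends. All other labels are independent and uniform.
\end{description}
The input graph $G$ is the lift of $G'$ by $(\zeta_c)_{c\in A}$. It has $N=\Theta(n)$ vertices.

\begin{lemma}\label{lem:logcorrect}
In the YES case, $G$ is $(k,\varphi)$-clusterable whp. In the NO case, it is $(8/r,N/(8k'))$-breakable.
\end{lemma}

\begin{proof}
In the YES case, partition the vertices by their hidden coordinate in $A$. There are $2^D\le k$ parts. In each part, the edges over $E_1$ form a lift of $G_1$ by uniform labels, so Lemma~\ref{lem:expand} applies.

In the NO case, let $|S|\ge N/(8k')$. Apply Lemma~\ref{lem:localize} to $G[S]$ and the hidden coordinate in $A$, with $w=1$. This deletes at most $8\vol(S)/r$ edges, after which any heavy component lies over some $G'_c$. On that component, the sum of $\xi_c$ and the $\F^m$-coordinate indexed by $c$ is constant. So the component has at most $N/2^m\le|S|/2$ vertices, and it cannot be heavy.
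\end{proof}

\subsection{Indistinguishability}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let a query to an edge $e$ of $G_0$ reveal $y(e)$ and all the labels $\zeta_c$ over $e$. One such query answers any query to $G$. We show that $Q=\lfloor n^{3/4-\delta}\rfloor$ queries cannot distinguish the two cases. With Lemmas~\ref{lem:logcorrect} and~\ref{lem:break}, this proves the theorem for $2\delta$, which is enough.

Couple the two cases to have the same $\pi$, $x$ and $z$. As in Lemma~\ref{lem:free}, the labels $\zeta_c$ are uniform in both cases while the explored part of $G'_c$ is a forest. The explored parts of the graphs $G'_c$ are translates of each other. So it suffices to show that, in the YES case, the explored part of $G'_0$ is a forest whp.

In the YES case the algorithm faces a YES instance of \nested\ with $R=1$ and $d_1=32$. In hidden coordinates, $G'_0$ is a partial lift determined by $z$. Declare a path of $G_0$ alive if it has a lift inside $G'_0$.

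Consider $t$ edge-disjoint paths of total length $H$. A given set of $s$ of their edges is exactly the set of those in $E_1$ with probability at most $p^s$. The other $H-s$ edges then flip independent uniform coordinates. Apply Lemma~\ref{lem:confine} to each path, with a union bound over its starting point. The probability that all the paths are alive is at most
\[(2^Dp^{-r})^t\sum_{s}\binom Hs p^s(2p)^{H-s}=(2^Dp^{-r})^t(3p)^H.\]
So Lemma~\ref{lem:forest} applies to every fixed forest in $G_0$, with $b=2d$, $\rho=3p$ and $C_0=2^Dp^{-r}$. The condition $e\rho\le b^{\gamma-1}$ is our choice of $d$.

Let $L=\lceil n^{1/2-\delta}\rceil$. By Fact~\ref{fact:answer}, $|A|c_0\le L$ whp. Apply Lemma~\ref{lem:advice} with $j=0$, where $\Omega$ is independent of the hidden data. By a union bound over the list, whp the conclusion of Lemma~\ref{lem:forest} holds for a spanning forest $F$ of the explored graph.

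From the explored part of $G'_0$, remove the edges that do not lie over $F$. There are at most $|A|c_0\le L$ of them. Each remaining piece projects injectively onto a subtree of $F$, and alive paths lead from the top of that subtree to all its vertices. A vertex of $V$ lies below at most $|A|$ pieces. So the explored part of $G'_0$ is $(L,|A|n^{5\gamma})$-scattered whp. By Lemma~\ref{lem:cycles}, its cycle rank is whp at most
\[O\big((n^{-1/4+5\gamma}+n^{-2\delta+10\gamma})\ln n\big)<1.\qedhere\]
\end{proof}

\section{Algorithms}

We use the following case of the main algorithmic result of \cite{CKKMP18}.

\begin{fact}[Theorem 1 of \cite{CKKMP18}]\label{fact:ckkmp}
Let $\psi\le\varphi^2/480$, and consider graphs with $M$ edges. With $\poly(k,1/\varphi,\log M)\cdot M^{1/2+O(\psi/\varphi^2)}$ queries, one can distinguish $(k,\varphi)$-clusterable graphs from graphs that contain $k+1$ disjoint sets $S$, each with $\vol(S)\ge2M/(8(k+1))$ and with at most $\psi\cdot\vol(S)$ boundary edges.
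\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:detect}]
We use the standard recursive cutting argument; see \cite{KVV04,PS26}. In a NO instance, repeatedly split any part with at least $s=N/(8k)$ vertices along a cut of conductance less than $\varphi'$. A vertex is on the smaller side at most $\log_2(16k)$ times, so at most $\varphi'\Delta N\log_2(16k)$ edges are cut.

Group the final parts into at least $4k$ disjoint sets with sizes in $[s,2s)$. At least half of these sets have at most $\varphi'\Delta N\log_2(16k)/k$ boundary edges. So Fact~\ref{fact:ckkmp} applies with $\psi=8\varphi'\log_2(16k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
We use the scheme of Section~\ref{sec:csp}. By Lemma~\ref{lem:expand}, each check graph $C_j$ is an expander whp. After padding its degrees with loops, a lazy walk of length $O(\log n)$ ends at an almost uniform vertex. One step of this walk needs $O(1)$ queries and $O(1)$ tests of membership in $E_j$.

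Let $\theta=n^{2^{-(R+1)}}$. We claim that, after $\tilde O(n/\theta)$ queries of preprocessing, membership in $E_j$ can be tested with $\tilde O(\theta^{2^j-1})$ queries. This is trivial for $j=0$. Assume it for some $j<R$.

The map $\sigma:(s;b_0,b_1)\mapsto s$ is a homomorphism, and $\sigma(z_j(e))=0$ on $C_j$. So the labels along a walk in $C_j$ from $u$ to $v$ reveal $\sigma(x_j(u))+\sigma(x_j(v))$. Fix a root $v_0$ and run $\lceil n/\theta^{2^j}\rceil$ walks from it. This costs $\tilde O(n/\theta)$ queries. Whp it gives a table of the values $\sigma(x_j(v_0))+\sigma(x_j(v))$ for $\Omega(n/\theta^{2^j})$ vertices $v$.

To find this value for another vertex, run walks from that vertex until one ends in the table. Except with probability $n^{-2}$, this takes $\tilde O(\theta^{2^j})$ walks, and hence $\tilde O(\theta^{2^{j+1}-1})$ queries. Doing so at both ends of an edge $e\in E_j$ reveals $\sigma(z_j(e))$. The edge lies in $E_{j+1}$ exactly when its type exceeds $j$ and this value is $0$. This proves the claim.

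Finally, run $\tilde O(\sqrt n)$ walks in $C_R$ from $v_0$. Their cost is $\tilde O(\sqrt n\,\theta^{2^R-1})=\tilde O(n/\theta)$. In the NO case, walks with the same endpoint have the same sum of labels $y_R$. In the YES case, the lift of $C_R$ by $y_R$ is an expander by Lemma~\ref{lem:expand}. So whp two of the walks have the same endpoint and different sums.
\end{proof}

\begin{thebibliography}{CKKMP18}

\bibitem[AHL02]{AHL02} N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. \emph{Graphs and Combinatorics}, 18(1):53--57, 2002.

\bibitem[CKKMP18]{CKKMP18} A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres. Testing graph clusterability: Algorithms and lower bounds. In \emph{FOCS}, 2018. arXiv:1808.04807.

\bibitem[CPS15]{CPS15} A. Czumaj, P. Peng, and C. Sohler. Testing cluster structure of graphs. In \emph{STOC}, pages 723--732, 2015.

\bibitem[FV98]{FV98} T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1):57--104, 1998.

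\bibitem[Fei25]{Fei25} Y. Fei. Unbounded-width CSPs are untestable in a sublinear number of queries. Preprint, 2025.

\bibitem[GR99]{GR99} O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. \emph{Combinatorica}, 19(3):335--373, 1999.

\bibitem[GR02]{GR02} O. Goldreich and D. Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 32(2):302--343, 2002.

\bibitem[KS11]{KS11} S. Kale and C. Seshadhri. An expansion tester for bounded degree graphs. \emph{SIAM J. Comput.}, 40(3):709--720, 2011.

\bibitem[KVV04]{KVV04} R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. \emph{J. ACM}, 51(3):497--515, 2004.

\bibitem[MS15]{MS15} G. Moshkovitz and A. Shapira. Decomposing a graph into expanding subgraphs. arXiv:1502.00409, 2015.

\bibitem[NS10]{NS10} A. Nachmias and A. Shapira. Testing the expansion of a graph. \emph{Inf. Comput.}, 208(4):309--314, 2010.

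\bibitem[OGT14]{OGT14} S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In \emph{SODA}, pages 1256--1266, 2014.

\bibitem[PS26]{PS26} P. Peng and R. Shen. Testing for a large induced expander: Sublinear algorithms and query lower bounds. arXiv:2611.04766, 2026.

\bibitem[Yos26]{Yos26} Y. Yoshida. Bounded-width CSPs are testable with sublinear queries in the bounded-degree model. arXiv:2612.05371, 2026.

\end{thebibliography}
\end{document}
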